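# Steepest descent on a Hilbert manifold: a convex function with two minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a convex function $\phi$ with a minimizer and a locally Lipschitz gradient, the trajectories of

$$\dot x(t)+\mathrm{grad}\,\phi(x(t))=0$$

converge on every complete Riemannian manifold of finite dimension (Munier), and converge weakly in a Hilbert space (Bruck). We ask whether these theorems have a common extension to complete Hilbert manifolds. If the sectional curvature is at most $\kappa>0$, every trajectory starting at distance less than $\pi/(2\sqrt\kappa)$ from the set of minimizers converges weakly, in an intrinsic sense, to a minimizer. This radius is optimal. For each $R>\pi/2$ we construct a complete hypersurface of a Hilbert space, with curvature in $[0,1]$, which carries a smooth convex function with exactly two minimizers. They are exchanged by an isometry that fixes a trajectory starting within distance $R$ of them.

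**Keywords:** Hilbert manifold, gradient flow, convexity, weak convergence, Hopf–Rinow theorem

**AMS Subject Classification:** 58B20, 37N40, 34G20, 47H20

## 1 Introduction

Throughout, $M$ is a connected smooth manifold modelled on a real Hilbert space, with a smooth Riemannian metric $\langle.,.\rangle$ that induces the topology of each tangent space. Its distance is $\rho$. A function on $M$ is *convex* if it is convex along every geodesic. We refer to Lang [12] for the local theory. Our subject is the equation

$$\dot x(t)+\mathrm{grad}\,\phi(x(t))=0 \tag{1}$$

under the hypotheses of Munier [13]:

$$(\mathbf H_1)\ \begin{cases}(M,\rho)\text{ is complete},\\ \phi\text{ is }C^1\text{ and bounded below},\\ \mathrm{grad}\,\phi\text{ is locally Lipschitz},\end{cases}\qquad (\mathbf H_2)\ \begin{cases}\phi\text{ is convex},\\ \mathrm{argmin}\,\phi\ne\emptyset .\end{cases}$$

In finite dimension, every solution converges to a minimizer, whatever the curvature [13, Theorem 4]. Munier presents this as the counterpart of the theorem of Bruck [6], which gives weak convergence in a flat space of any dimension. The hypotheses mention neither curvature nor dimension, so it is natural to ask for one theorem containing both.

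We show that no such theorem holds under $(\mathbf H_1)$–$(\mathbf H_2)$ alone, for any notion of limit that is unique and respected by isometries. Section 2 proves what does survive: the values tend to the minimum, and the distance to each minimizer decreases. Section 3 proves weak convergence when the curvature is at most $\kappa$ and the initial distance to the minimizers is less than $\pi/(2\sqrt\kappa)$. Section 4 contains the main result, an example showing that this radius cannot be increased. It is a problem with one equality constraint $f=0$, the type of problem that motivates [13], and it has exactly two minimizers.

Baillon [4] showed that the convergence in Bruck's theorem need not be strong. Bačák [3] extended that theorem to Hadamard spaces. In CAT(1) spaces, gradient flows are studied in [14], and asymptotic centres and the proximal point algorithm are treated in [8, 9, 11] under restrictions on the size of the space. Section 3 adapts these asymptotic centre arguments, but assumes neither a global CAT($\kappa$) condition nor a bound on the injectivity radius.

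The Hopf–Rinow theorem, on which [13] relies, fails in infinite dimension. Two points may be joined by no minimizing geodesic (Grossman [10]), or by no geodesic at all (Atkin [2]). To our knowledge, it has not been observed before that such points can be the only minimizers of a convex function. Our example borrows from [4] the idea of turning through successive coordinate planes, and it smooths a maximum as in Kuiper's norm on $c_0$ (see [5]).

## 2 First results

We replace the Hopf–Rinow theorem by a theorem of Ekeland [7]: *if $M$ is complete and $x\in M$, the points joined to $x$ by a minimizing geodesic are dense in $M$.* To use it we need a uniform form of the first variation formula.

**Lemma 1** *Given $x\in M$ and $R>0$, there are $\delta,C>0$ such that*

$$\rho(\exp_xe,\exp_xu)^2\le |u|^2-2\langle e,u\rangle+C|e|^2$$

*whenever $|e|\le\delta$, $|u|\le R$ and $\exp_xu$ is defined.*

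**Proof:** The left side is smooth near $(e,u)=(0,0)$. At $e=0$ it equals $|u|^2$ and its gradient in $e$ is $-2u$. This proves the inequality for $|e|,|u|\le\delta$, with some constant $C_0$. For $|u|\le R$ and $\lambda=\min(1/2,\delta/R)$, the triangle inequality gives

$$\rho(\exp_xe,\exp_xu)^2\le\frac1\lambda\,\rho(\exp_xe,\exp_x\lambda u)^2+(1-\lambda)|u|^2 .$$

So $C=C_0/\lambda$ works. □

**Theorem 1** *Assume $(\mathbf H_1)$–$(\mathbf H_2)$. For each $x_0$, equation (1) has a unique solution on $[0,+\infty)$ with $x(0)=x_0$. For each minimizer $y$, the function $\rho(x(.),y)$ is nonincreasing, and*

$$\phi(x(t))-\min\phi\le\frac{\rho(x_0,y)^2}{2t}.$$

**Proof:** Existence and uniqueness follow as in [13, Theorem 1], from the Cauchy–Lipschitz theorem, completeness and the identity $\frac d{dt}\phi(x(t))=-|\dot x(t)|^2$.

Fix $t$ and write $x=x(t)$, $g=\mathrm{grad}\,\phi(x)$. By Ekeland's theorem there are points $y_j=\exp_xu_j\to y$ with $|u_j|=\rho(x,y_j)$. Convexity gives $\langle g,u_j\rangle\le\phi(y_j)-\phi(x)$. Since $x(t+s)=\exp_x(-sg+o(s))$, Lemma 1 yields, for $s>0$,

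$$\rho(x(t+s),y_j)^2\le\rho(x,y_j)^2+2s\,(\phi(y_j)-\phi(x))+o(s),$$

uniformly in $j$. Let $j\to\infty$, and then $s\to0$. For almost every $t$ we get

$$\frac d{dt}\,\frac12\rho(x(t),y)^2\le\phi(y)-\phi(x(t))\le0 .$$

Integrate, and use that $\phi(x(.))$ is nonincreasing. □

In particular, a trajectory with a cluster point converges to it.

## 3 Case of curvature bounded above

In this section we add the hypothesis

$$(\mathbf H_3)\qquad\text{the sectional curvature of }M\text{ is at most }\kappa,\text{ where }\kappa\ge0 .$$

Put $r_\kappa=\pi/(2\sqrt\kappa)$, with $r_0=+\infty$.

**Definition 1** *A curve $x(.)$ converges weakly to $\bar x$ within radius $r$ if, for large $t$, we can write $x(t)=\exp_{\bar x}v(t)$, where $v(.)$ is continuous, $\limsup|v(t)|<r$, and $v(t)\to0$ weakly in $T_{\bar x}M$.*

For continuous curves, this is ordinary convergence in finite dimension. In a Hilbert space, with $r=+\infty$, it is weak convergence of a bounded curve.

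The next lemma is the usual Cartan–Hadamard argument; see [1] for its metric version.

**Lemma 2** *Let $M$ be complete with curvature at most $1$, let $y\in M$ and $0<R<\pi/2$.*

*(i) The map $\exp_y$ is a local diffeomorphism on $\{|v|<\pi\}$. A piecewise $C^1$ path from $y$ of length $l<\pi$ lifts to a path from $0$ in $\{|v|\le l\}$.*

*(ii) Give $\Omega=\{v\in T_yM:|v|\le R\}$ the pulled-back metric and its length distance $d$. Then $\Omega$ is complete. Two points $z,z'$ are joined in $\Omega$ by exactly one geodesic. Its initial vector $\log_zz'$ is continuous in $(z,z')$ and has norm $d(z,z')\le2R$. Moreover*

$$\cos d(z',z'')\le\cos d(z,z')\cos d(z,z'')+\sin d(z,z')\sin d(z,z'')\cos\angle(\log_zz',\log_zz''). \tag{2}$$

**Proof:** Let $J$ be a nonzero normal Jacobi field along a unit speed geodesic, with $J(0)=0$. Then $|J|''+|J|\ge0$, so $|J(s)|/\sin s$ is nondecreasing on $(0,\pi)$. Hence $d\exp_y(v)$ is bounded below by $\sin|v|/|v|$. It is joined to the identity through operators bounded below, so it is invertible. The Gauss lemma keeps a lift in $\{|v|\le l\}$, and the lower bound allows the lift to be continued. This proves (i).

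The same monotonicity shows that the function $\cos|v|$ satisfies

$$c''+c\le0 \tag{3}$$

along unit speed geodesics of the pulled-back metric. Inequality (3) implies $c(s)\le c(0)\cos s+c'(0)\sin s$ for $|s|\le\pi$. Consider a geodesic of the open ball $\{|v|<\pi/2\}$ with endpoints in $\Omega$. It stays in $\Omega$, because $c$ is concave. Applying the last inequality at its midpoint shows that its length is at most $2R$. The lower bound on $d\exp_y$ shows that $\Omega$ is complete.

Fix $z\in\Omega$, and let $W$ be the set of initial vectors of geodesics $[0,1]\to\Omega$ issued from $z$. This set is star-shaped and lies in the ball of radius $2R<\pi$. It is closed because $\Omega$ is complete. By the preceding paragraphs, $\exp_z:W\to\Omega$ is a local homeomorphism whose differential is uniformly bounded below. Therefore the straight segments of $\Omega$ issued from $z$ lift to $W$. Their lifts define a continuous section $\log_z$, whose image is open and closed in $W$, hence equal to $W$.

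This gives existence and uniqueness of geodesics. Joint continuity follows from the implicit function theorem, and $|\log_zz'|=d(z,z')$ follows from the Gauss lemma. Finally $\cos d(z',.)=\cos|\log_{z'}(.)|$ satisfies (3) along the geodesic from $z$ to $z''$, which gives (2). □

**Lemma 3** *Let $(\xi_k)$ be a sequence in $\Omega$. The function $c(z)=\liminf_k\cos d(\xi_k,z)$ has a unique maximizer $z^*$, called the centre of the sequence. Moreover:*

*(i) $z^*$ belongs to every closed geodesically convex subset of $\Omega$ containing all but finitely many $\xi_k$;*

*(ii) if $|z^*|<R$ and $\log_{z^*}\xi_k$ converges weakly, its limit is $0$;*

*(iii) if $\xi_k\to0$ weakly in $T_yM$, then $z^*=0$.*

**Proof:** Applying (2) twice at the midpoint $m$ of $z,z'$ gives

$$c(z)+c(z')\le2\cos\big(d(z,z')/2\big)\,c(m).$$

Since $\sup c\ge c(0)\ge\cos R>0$, maximizing sequences are Cauchy. As $c$ is continuous, $z^*$ exists and is unique.

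Let $C$ be a set as in (i). The same argument shows that $\cos d(z^*,.)$ attains a positive maximum on $C$, at some point $z'$. Suppose $z'\ne z^*$. By the first variation formula, the angle at $z'$ between $z^*$ and any other point of $C$ is at least $\pi/2$. Then (2) gives $0<c(z^*)\le\cos d(z^*,z')\,c(z')<c(z')$, a contradiction.

In (ii), let $e$ be the weak limit. If $e\ne0$, the estimate of Lemma 1, applied in $\Omega$, gives $c(\exp_{z^*}se)>c(z^*)$ for small $s>0$, which is impossible.

In (iii), inequality (2) at the origin gives $c(z)\le c(0)\cos|z|$. □

**Theorem 2** *Assume $(\mathbf H_1)$–$(\mathbf H_3)$, and let $x(.)$ solve (1) with $\rho(x(0),\mathrm{argmin}\,\phi)<r_\kappa$. Then $x(.)$ converges weakly within radius $r_\kappa$ to exactly one point, and this point minimizes $\phi$.*

**Proof:** The case $\kappa=0$ follows by taking $\kappa>0$ small. By scaling, we may assume $\kappa=1$.

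*Existence.* Join a minimizer $y$ to $x(0)$ by a path of length at most $R_0<\pi/2$. Lift this path to $T_yM$, and continue by lifting $x(.)$ to a curve $\xi(.)$. The Gauss lemma and convexity along radial geodesics show that $|\xi(t)|$ is nonincreasing. So the lift exists for all time and stays in $\{|v|\le R_0\}$. Take $\Omega$ as in Lemma 2, with $R_0<R<\pi/2$.

The curve $\xi$ is a trajectory of the convex function $\hat\phi=\phi\circ\exp_y$. For each minimizer $z$ of $\hat\phi$ in $\Omega$,

$$\frac d{dt}\,\frac12d(\xi(t),z)^2=\langle\mathrm{grad}\,\hat\phi(\xi(t)),\log_{\xi(t)}z\rangle\le0,$$

so $d(\xi(t),z)$ converges.

Let $t_k\to+\infty$. Apply Lemma 3(i) to the ball $\{|v|\le R_0\}$ and to the sublevel sets of $\hat\phi$. By Theorem 1, the centre of $(\xi(t_k))$ is a minimizer of norm at most $R_0$. On the set of minimizers, $c$ does not depend on $(t_k)$. Hence all these sequences have the same centre $z^*$.

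By Lemma 3(ii), the bounded continuous curve $\log_{z^*}\xi(t)$ tends weakly to $0$. Its norm tends to a limit less than $\pi/2$, because $c(z^*)>0$. Projecting to $M$, we obtain weak convergence to the minimizer $\exp_yz^*$.

*Uniqueness.* Let $(\bar x,v)$ and $(\bar x',v')$ satisfy Definition 1, with $|v(t)|,|v'(t)|\le R<\pi/2$ for $t\ge t_0$. Let $\Omega,\Omega'$ be the corresponding balls. In the set

$$\{(z,z')\in\Omega\times\Omega':\exp_{\bar x}z=\exp_{\bar x'}z'\},$$

let $E$ be the path component containing $(v(t),v'(t))$ for $t\ge t_0$.

Take a path $(z_s,z'_s)$ in $E$, and let $o\in M$ be the common image of $z_0$ and $z_0'$. The geodesics from $z_0$ to $z_s$ and from $z'_0$ to $z'_s$ project to geodesics with initial vectors $u_s,u'_s\in T_oM$. These vectors are continuous in $s$, vanish at $s=0$, have norm less than $\pi$, and satisfy $\exp_ou_s=\exp_ou_s'$. By Lemma 2(i), $u_s=u'_s$. So the two geodesics have the same length, and together they form a path in $E$.

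Thus $E$ is the graph of an isometry between convex subsets of $\Omega$ and $\Omega'$. It extends to their closures and commutes with the projections to $M$. By Lemma 3(i), it sends the centre of $(v(k))$ to the centre of $(v'(k))$. By Lemma 3(iii), these centres are the two origins. Hence $\bar x=\bar x'$. □

**Remark 1** *Under $(\mathbf H_1)$–$(\mathbf H_3)$, two minimizers at distance less than $2r_\kappa$ are joined by a geodesic, by Lemma 2(i). This geodesic consists of minimizers.*

## 4 Example: a convex function with two minimizers

**Theorem 3** *For every $R>\pi/2$ there are a smooth convex function $f$ on $\ell^2\times\mathbb R$ and a smooth function $\phi\ge0$ on the hypersurface $M=f^{-1}(0)$ with the following properties.*

*(i) With the induced metric, $M$ is complete, diffeomorphic to $\ell^2$, and has sectional curvature in $[0,1]$.*

*(ii) The function $\phi$ is convex, has bounded Hessian and bounded sublevel sets, and has exactly two minimizers $y_+$ and $y_-$.*

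*(iii) An isometry of $M$ preserves $\phi$, exchanges $y_+$ and $y_-$, and fixes pointwise a solution $x(.)$ of (1) with $\rho(x(0),y_\pm)<R$.*

*(iv) This solution satisfies $\displaystyle\limsup_{t\to+\infty}\rho(x(t),x(0))<\inf_{t\ge0}\rho(x(t),y_\pm)$.*

By (iii), no notion of limit that is unique and respected by isometries can make $x(.)$ converge to a minimizer. In particular, the bound on the initial distance in Theorem 2 is optimal. By (iv), no minimizer is even an asymptotic centre of a sequence $x(t_k)$ with $t_k\to+\infty$.

The starting point is the following formula. If $\Phi$ is a function on the ambient space and $\gamma$ is a geodesic of $f^{-1}(0)$, then

$$(\Phi\circ\gamma)''=D^2\Phi(\dot\gamma,\dot\gamma)-\frac{\langle\nabla\Phi,\nabla f\rangle}{|\nabla f|^2}\,D^2f(\dot\gamma,\dot\gamma). \tag{4}$$

So we look for two convex functions whose gradients never make an acute angle on $M$. We first build a function on the plane, and then repeat it at decreasing scales in successive coordinate planes.

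Let $D$ be the truncated disc

$$D=\{p\in\mathbb R^2:\ p_1^2+(p_2+4)^2\le25,\ p_2\le-1\},$$

whose corners are $(\pm4,-1)$. Let $m$ be a smooth radial probability density on $\mathbb R^2$, supported in $\{|\omega|\le1/100\}$. Set

$$G(p)=\frac12\int\mathrm{dist}(p-\omega,D)^2\,m(\omega)\,d\omega,\qquad g=\sqrt{2G},$$

$$\beta=\int\omega_2^2\,m(\omega)\,d\omega,\qquad\alpha(s)=\sqrt{(s+2)^2+4\beta}.$$

The function $G$ is smooth and even in $p_1$, and $0\le D^2G\le I$. Hence $0\le\partial_1G\le p_1$ for $p_1\ge0$. The function $g$ is convex, being an $L^2$ norm of nonnegative convex functions. Since $D\subset\{|p|\le9\}$, we have $|g(p)-|p||\le10$. Above the flat side of $D$,

$$g(p)=\sqrt{(p_2+1)^2+\beta}\qquad\text{if }|p_1|\le7/2\text{ and }p_2\ge-1/2. \tag{5}$$

For $\theta\in[-\pi/2,\pi/2]$, put $b_\theta=(\sin\theta,-\cos\theta)$.

**Lemma 4** *Suppose that $\langle b_\sigma,p\rangle\le1/2$ for all $\sigma\in[-\pi/2,\theta]$. Then the gradient at $p$ of the function $G(\alpha(p_1),p_2)$ has a nonpositive product with $b_\theta$.*

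**Proof:** Taking $\sigma=-\pi/2$ gives $p_1\ge-1/2$. At $p_1$ we therefore have $\alpha>1$, $0.99\le\alpha'\le1$ and $\alpha\alpha'=p_1+2$.

Fix $\omega$ in the support of $m$. Let $q$ be the projection of $(\alpha,p_2)-\omega$ onto $D$, and let $\nu=(\alpha,p_2)-\omega-q$. Then $\nu_1\ge0$, and the gradient in question is the average over $\omega$ of $V=(\alpha'\nu_1,\nu_2)$.

If $V\neq0$, write $V=|V|(\cos\sigma,\sin\sigma)$ with $|\sigma|\le\pi/2$. Since $\langle b_\theta,V\rangle=|V|\sin(\theta-\sigma)$, it suffices to prove $\sigma\ge\theta$. There are three cases.

- If $q$ is interior to the flat side, then $\sigma=\pi/2$.
- If $q=(4,-1)$, then $\sigma\in[0,\pi/2]$ and $V=p-(2,-1)+e$ with $|e|\le0.1$. As $V\perp b_\sigma$, we get $\langle b_\sigma,p\rangle\ge2\sin\sigma+\cos\sigma-0.1>1/2$.
- If $q$ is interior to the circular arc, then $\nu_2\le\frac34\nu_1$, so $\sigma\le\pi/4$. Also $V$ is a positive multiple of $p+(2,4)+e$ with $|e|\le0.1$. Thus $\langle b_\sigma,p\rangle\ge4\cos\sigma-2\sin\sigma-0.1>1/2$.

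In the last two cases, the hypothesis forces $\sigma>\theta$. □

Fix $0<\varepsilon<10^{-3}$ and put $\varepsilon_n=2^{-n}\varepsilon/12$. For $w=(w_1,w_2,\dots)\in\ell^2$, write $w^\sharp=(\max(w_1,0),w_2,w_3,\dots)$. Define

$$a_1(w)=\Big(\int\big(w_1+\varepsilon_0(1-\omega_2)\big)_+^2\,m(\omega)\,d\omega\Big)^{1/2},\qquad a_{n+1}(w)=\varepsilon_n\,g\Big(\frac{a_n(w)}{\varepsilon_n},\frac{w_{n+1}}{\varepsilon_n}\Big),$$

and $A_n=a_n^2/2$. Consider the open sets

$$U_n=\{w:\ |w_i|<\varepsilon_i\text{ for }i<n,\quad w_n>-\varepsilon_n\}.$$

Induction with (5) gives $a_n=\varepsilon_n\alpha(w_n/\varepsilon_n)$ on $U_n$. Hence

$$A_{n+1}(w)=\varepsilon_n^2\,G\big(\alpha(w_n/\varepsilon_n),\,w_{n+1}/\varepsilon_n\big)\qquad\text{on }U_n. \tag{6}$$

**Lemma 5** *The functions $a_n$ converge pointwise to a continuous convex function $a$, nondecreasing in $w_1$, with $a(0)=0$ and*

$$\big|a(w)-|w^\sharp|\big|\le\varepsilon. \tag{7}$$

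*On $\{a>0\}$, the function $A=a^2/2$ is smooth and $D^2A\le I$. At each point of this set and for each $n$, the vector $(\partial_iA)_{i\le n}$ is a nonnegative multiple of $(\partial_iA_n)_{i\le n}$.*

**Proof:** Each $a_n$ is convex and nondecreasing in $w_1$, because $g$ is convex and nondecreasing in $p_1\ge0$. From $|g(p)-|p||\le10$ we obtain

$$\big|a_k-|(a_n,w_{n+1},\dots,w_k)|\big|\le20\,\varepsilon_n\qquad(k>n).$$

So $(a_n)$ converges. Since $|a_1-\max(w_1,0)|\le3\varepsilon_1$, we get (7). The convex function $a$ is locally bounded, hence continuous. Also $a_n(0)=\varepsilon_n\alpha(0)\to0$.

By Whitney's theorem on even functions, $G$ is a smooth function of $(p_1^2,p_2)$. Thus $A_{n+1}$ is a smooth function of $(A_n,w_{n+1})$, nondecreasing in $A_n$. It follows that each $A_n$ is smooth, and that $(\partial_iA_k)_{i\le n}$ is a nonnegative multiple of $(\partial_iA_n)_{i\le n}$ for $k\ge n$. Where $a_n>0$, the bounds on $D^2G$ and $\partial_1G$ give

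$$D^2A_{n+1}\le da_n^2+dw_{n+1}^2+a_nD^2a_n=D^2A_n+dw_{n+1}^2 .$$

The resulting inequality also holds in the interior of $\{a_n=0\}$, hence everywhere by continuity. Consequently the functions $\hat A_n=A_n+\frac12\sum_{i>n}w_i^2$ satisfy $D^2\hat A_n\le I$. It remains to prove that $\hat A_n\to A$, with all derivatives, near any point $\bar w$ with $a(\bar w)>0$.

When $A_n$ is close to $A(\bar w)$ and $w_{n+1},\varepsilon_n$ are small, the projections onto $D$ occurring in the recursion fall on the circular arc. Then $A_{n+1}=\Theta(A_n,w_{n+1},\varepsilon_n)$, where

$$\Theta(B,s,e)=\frac12\int\Big(\sqrt{(\sqrt{2B}-e\omega_1)^2+(s+4e-e\omega_2)^2}-5e\Big)^2m(\omega)\,d\omega .$$

Choose $r\in(0,1)$ so small that this description holds at the real points with $e>0$ of the complex polydisc of radius $r$ centred at $(A(\bar w),0,0)$. Shrinking $r$, we may also assume that $\Theta$ is holomorphic on this polydisc, with

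$$|\Theta(B,s,e)-B-s^2/2|\le C|e| .$$

Choose $n$ so large that each of $\varepsilon_n$, $C\sum_{i\ge n}\varepsilon_i$, $|A_n(\bar w)-A(\bar w)|$ and $|(\bar w_i)_{i>n}|$ is less than $r/4$.

Run the recursion from a complex value $A_n=B$ with $|B-A(\bar w)|<r/2$, using a complex tail $(w_i)_{i>n}$ of norm less than $r/2$. It stays in the polydisc, since $r/2+r^2/8+r/4<r$. The resulting functions $\hat A_k$ are holomorphic in $(B,(w_i)_{i>n})$, and $|\hat A_{k+1}-\hat A_k|\le C\varepsilon_k$. By Cauchy's estimates they converge locally uniformly with all derivatives. Substituting the smooth function $B=A_n(w)$ completes the proof. □

We now build the objective function. For $n\ge1$, consider the linear forms

$$L_{n,\theta}(w)=w_n\sin\theta-w_{n+1}\cos\theta .$$

Choose even integers $N_n\ge100/\varepsilon_n$, and keep the angles $\theta=-\pi/2+i\pi/N_n$ with $0\le i\le N_n$. List the corresponding forms as $L_1,L_2,\dots$, ordered first by $n$ and then by $\theta$. Thus $L_1=-w_1$, and all the forms $\pm w_n$ occur in the list.

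Let $\chi$ be a smooth convex function that vanishes on $(-\infty,1/2]$, is affine on $[1,+\infty)$, and has $\chi(1)=1$. Set

$$S(w)=\sum_j\chi\big(4^{-j}L_j(w)\big),\qquad\psi(w)=\inf\{t>0:S(w/t)\le1\},\qquad\Phi(w)=\int_0^{\psi(w)}e^{-1/s}ds .$$

**Lemma 6** *The function $\Phi$ is smooth and convex on $\ell^2$, and vanishes only at $0$. Its first two derivatives are bounded on $\{|w^\sharp|\le2\}$. For $w\neq0$, the differential $d\Phi(w)$ is a nonnegative combination of finitely many forms $L_j$, each satisfying*

$$L_j(w)>0\qquad\text{and}\qquad L_i(w)<\tfrac12L_j(w)\ \text{ for all }i<j. \tag{8}$$

**Proof:** The sum defining $S$ is finite on bounded sets. So $S$ is smooth and convex, and each of its derivatives of positive order is bounded. The gauge $\psi$ is convex, and

$$\mu\le\psi\le2\mu,\qquad\text{where }\mu(w)=\sup_j4^{-j}L_j(w). \tag{9}$$

Hence $\Phi$ is convex and vanishes only at $0$.

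For $w\ne0$ and $v=w/\psi(w)$, convexity gives $dS(v)v\ge S(v)-S(0)=1$. By the implicit function theorem, $\psi$ is smooth at $w$, and

$$d\psi(w)=\frac{dS(v)}{dS(v)v}.$$

Only the indices with $4^{-j}L_j(w)>\psi(w)/2\ge\mu(w)/2$ contribute, and they satisfy (8).

Differentiating this formula repeatedly gives

$$\|D^k\psi\|\le C_k\,\psi^{1-k}\big(1+|w|/\psi\big)^{n_k}$$

for some constants $C_k,n_k$, with $n_1=0$. Thus all derivatives of $\Phi$ tend to $0$ as $w\to0$, and $\Phi$ is smooth. On $\{|w^\sharp|\le2\}$, (9) gives $|w|\le2+4\psi$, and the bounds on $d\Phi$ and $D^2\Phi$ follow. □

**Proposition 1** *If $|w^\sharp|\le2$ and $a(w)>0$, then $\langle\nabla\Phi(w),\nabla A(w)\rangle\le0$.*

**Proof:** Let $L_j=L_{n,\theta}$ satisfy (8). We must show that $L_j(\nabla A(w))\le0$.

Suppose first that $\theta=-\pi/2$. If $n\ge2$, then $L_j=-w_n=L_{n-1,0}$ occurs earlier in the list, contrary to (8). So $n=1$, and $L_j(\nabla A)=-\partial_1A\le0$.

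Now suppose $\theta>-\pi/2$, and put $\lambda=L_j(w)$, $\delta=\pi/N_n$. The form $-w_n$ precedes $L_j$, so $|(w_n,w_{n+1})|\le2+\lambda/2$. Since $L_{j-1}=L_{n,\theta-\delta}$,

$$\lambda/2\le L_j(w)-L_{j-1}(w)\le\delta\,(2+\lambda/2).$$

Thus $\lambda\le5\delta$ and $|(w_n,w_{n+1})|\le3$.

By (8), the forms $L_1,\dots,L_j$ are all at most $5\delta<\varepsilon_n$ at $w$. They include $-w_n$ and $\pm w_i$ for $i<n$, so $w\in U_n$. Comparing an arbitrary angle with a neighbouring retained one, we also get

$$L_{n,\sigma}(w)\le8\delta\le\varepsilon_n/2\qquad\text{for all }\sigma\in[-\pi/2,\theta].$$

Formula (6) and Lemma 4 now give $L_j(\nabla A_{n+1}(w))\le0$. The last assertion of Lemma 5 transfers this inequality to $A$. □

**Proof of Theorem 3:** Let $h$ be smooth, with $h=0$ on $(-\infty,\varepsilon]$, $0\le h''\le1$, and $h''=1$ on $[2\varepsilon,+\infty)$. Then $(s-2\varepsilon)_+\le h'(s)\le s_+$. Put $T=\sqrt\varepsilon$ and

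$$f(w,z)=h(a(w))+h(|z|-T)-\tfrac12,\qquad M=f^{-1}(0),\qquad\phi(w,z)=\Phi(w).$$

We shall dilate $M$ slightly at the end.

*The manifold.* By Lemma 5, $f$ is smooth and convex. Also $D^2f\le I$, because where $a>0$,

$$h''(a)\,da^2+h'(a)D^2a\le da^2+aD^2a=D^2A .$$

Write $\zeta=(|z|-T)_+$. The bounds on $h'$ and (7) give

$$|(w^\sharp,\zeta)|<1+4\varepsilon\ \text{ on }\{f\le0\},\qquad|(a,\zeta)|\ge1\ \text{ and }\ |(w^\sharp,\zeta)|\ge1-\varepsilon\ \text{ on }M. \tag{10}$$

Since $a(w-w^\sharp)\le\varepsilon$, convexity gives $|\nabla a|\ge(a-\varepsilon)/(a+\varepsilon)$ where $a>0$. Hence $|\nabla(h\circ a)|\ge(a-4\varepsilon)_+$, and $|\nabla f|\ge1-5\varepsilon$ on $M$.

So $M$ is a closed smooth hypersurface, and is therefore complete. Its second fundamental form lies between $0$ and $k=(1-5\varepsilon)^{-1}$ times the metric. By the Gauss equation, its sectional curvature lies in $[0,k^2]$.

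Let $e_1$ be the first basis vector of $\ell^2$. We have $f=-1/2$ on the ray from the origin through $(-e_1,0)$. Every other ray from the origin meets $M$ once, transversally. Thus $M$ is diffeomorphic to a Hilbert sphere minus a point, hence to $\ell^2$.

*The function.* Proposition 1 and (10) give $\langle\nabla\Phi,\nabla f\rangle\le0$ on $M$. By (4) and Lemma 6, the Hessian of $\phi$ is nonnegative and bounded. The zeros of $\phi$ are the points $(0,z)$ with $h(|z|-T)=1/2$. There are exactly two, $y_+$ and $y_-$.

For upper bounds on distances we use the following fact. The projection onto the convex set $\{f\le0\}$ is 1-Lipschitz and maps $\{f\ge0\}$ to $M$. So the distance between two points of $M$ is at most the length of any path joining them in $\{f\ge0\}$.

Let $x_0$ be the point of $M$ on the ray through $(e_1,0)$. On a sublevel set of $\phi$, the coordinate $w_1$ is bounded below, by (9). From a point of this set, increase $w_1$ to $3$, go straight to $(3e_1,0)$, and then go straight to $x_0$. This path lies in $\{f\ge0\}$ and has bounded length. So the sublevel sets are bounded.

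*The trajectory.* The reflection $z\mapsto-z$ is an isometry that preserves $\phi$, exchanges $y_\pm$ and fixes $x_0$. By uniqueness it fixes the solution issued from $x_0$, which therefore has the form $x(t)=(w(t),0)$.

Join $x_0$ to $y_+$ as follows. Move vertically to height $T$, then radially out to the sphere of radius $1+5\varepsilon$ centred at $(0,T)$. Follow a quarter circle to the vertical axis, and descend to $y_+$. By (10), this path lies in $\{f\ge0\}$, so

$$\rho(x_0,y_\pm)\le T+\pi/2+20\varepsilon. \tag{11}$$

Theorem 1 gives $\psi(w(t))\to0$, hence $w_1(t)\to0$ by (9). So the angle between $w(t)$ and $e_1$ tends to $\pi/2$. Join $x(t)$ to $x_0$ by two radial segments and a shortest arc of the sphere of radius $1+5\varepsilon$ centred at the origin. For large $t$ we have $w_1\ge-\varepsilon$ on this arc, so the path lies in $\{f\ge0\}$. Therefore

$$\limsup_{t\to+\infty}\rho(x(t),x_0)\le\pi/2+20\varepsilon. \tag{12}$$

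A path in $M$ from $\{z=0\}$ to $y_\pm$ needs length at least $T$ to reach $\{|z|=T\}$. There the unit normal is horizontal, whereas at $y_\pm$ it is vertical. The normal turns at rate at most $k$, so

$$\rho(x(t),y_\pm)\ge T+\frac\pi{2k}\ge\pi/2+\sqrt\varepsilon-8\varepsilon. \tag{13}$$

Since $\sqrt\varepsilon>28\varepsilon$, inequalities (12) and (13) prove (iv).

Finally, dilate the construction by the factor $k$. The curvature then lies in $[0,1]$, all distances are multiplied by $k$, and the trajectory is dilated and reparametrized. For $\varepsilon$ small enough, (11) gives the bound in (iii). □

**Remark 2** *No geodesic joins $y_+$ to $y_-$, since $\phi$ would vanish along it. So Atkin's phenomenon occurs on a convex hypersurface with curvature in $[0,1]$, between points at distance less than $2R$. In particular, the constant in Remark 1 is optimal too.*

**Remark 3** *The equator $N=M\cap\{z=0\}$ is complete and totally geodesic, and it contains $x(.)$. On $N$, the convex function $\phi$ has bounded sublevel sets, by the argument above, and does not attain its infimum $0$. Thus the existence of minimizers for coercive convex functions, which holds both in Hilbert spaces and on complete manifolds of finite dimension, also fails on Hilbert manifolds with curvature in $[0,1]$.*
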